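\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{propo}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}
\newcommand{\X}{\mathcal{X}}
\newcommand{\y}{\mathcal{O}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{\large\textbf{The approximability of the Discrete Ordered Median Problem\\ for every weight vector}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines, for each weight vector $\lambda$ separately, how much computation is needed to approximate the metric Discrete Ordered Median Problem (DOMP) with client demands. The answer is an explicit number $K_J(\lambda)$, the cliff index. For polynomially bounded integer weights, ratio $J(\log n)^{O(1)}$ is attained in randomized time polynomial in $K_J(\lambda)$ and the input size. Under a nonuniform Exponential Time Hypothesis, even bounding the optimal value within a factor $J/O(\log n)$ takes time $K_J(\lambda)^{\Omega(1)}/n^{O(1)}$. Hence the best polynomial-time ratio of every family of such weights is known up to a polylogarithmic factor. In particular, all weights with a bounded number of monotone pieces admit a polylogarithmic approximation. We also prove, unconditionally, that the standard relaxations of the completely positive formulation of DOMP cannot give these guarantees: with only two nonzero weights, the doubly nonnegative relaxation and linearly many levels of the moment hierarchy have unbounded gap.
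\end{abstract}

\section{Introduction}
In the discrete ordered median problem (DOMP) one opens $p$ facilities, sorts the allocation costs of the $n$ clients, and minimizes the scalar product of the sorted vector with a weight vector $\lambda\ge0$. The model goes back to \citet{Nickel2001}. It owes its use in Location Analysis to the freedom in $\lambda$, which yields medians, centers, quantiles, trimmed and anti-trimmed means, and their combinations; see \citet{NP2005}. \citet{Puerto2018}, building on \citet{Burer2009}, gave an exact linear formulation of DOMP over the completely positive cone for every $\lambda$. He proposed it as a source of bounds and approximations, and left open the accuracy of its relaxations. Behind this lies a more basic question: for which $\lambda$ can good bounds be computed at all, and at what cost?

Earlier guarantees concern special shapes of $\lambda$. For metric costs and weights that increase with the cost, \citet{AS2019} obtained ratio $O(\log n)$, and \citet{BSS2018} and \citet{CS2018,CS2019} obtained constant ratios. Constant ratios persist if the largest costs are discarded first \citep{KLS2018,DZ2020}. When distances are multiplied by client demands, a single order statistic can be approximated within a constant \citep{BCCN2021}, while for an arbitrary number of covering requirements the algorithm of \citet{ChS2024} opens extra facilities. We are not aware of a published criterion that tells easy weight vectors from hard ones.

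The goal of this paper is to give such a criterion. Call an interval of ranks a \emph{cliff} if the cumulative weight grows across it by a factor greater than $J$. The cliff index $K_J(\lambda)$ measures how narrow the cliffs are in comparison with the distances between them. We prove that it is, up to a polynomial, the time needed to reach ratio $J$, up to polylogarithmic factors. Both bounds hold for each individual $\lambda$, with no assumption on its shape. The polylogarithmic factor is large, so we do not improve the constants known in the special cases above.

Our algorithm replaces the metric by a random hierarchy of partitions. The usual random trees \citep{Bartal1996,MN2010} control expected distances. That does not suffice here, because one extra client beyond a threshold can multiply the objective by an arbitrary factor. Our hierarchy meets many such counts exactly. The closest construction we know is that of \citet{AVZ2022}, which handles $\gamma$ covering requirements at one radius and loses a factor $O(2^\gamma)$. We use ball growing \citep{Awerbuch1985}, the random partitions of \citet{Bartal1996}, and the trimming of dynamic programs familiar from multicriteria optimization \citep{PY2000}. That many covering requirements make a center problem inapproximable was shown by \citet{AAKZ2022}. In our lower bound the requirements cannot be chosen, since they are dictated by $\lambda$.

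Section~\ref{s:def} defines the problem and the cliff index. Section~\ref{s:conic} shows that the usual relaxations of the completely positive formulation have unbounded gap. Section~\ref{s:alg} gives the algorithm, and Section~\ref{s:lower} gives the matching lower bound and the resulting classification. Section~\ref{s:remarks} collects what remains open.

\section{Definition of the problem and of the cliff index}\label{s:def}

\subsection{Problem definition}
Let $S=\{1,\dots,n\}$ be the set of sites and let $1\le p<n$. Every site is both a client and a candidate facility. The cost of serving $j$ from $\ell$ is
\[ c_{j\ell}=\omega_j\,d(j,\ell), \]
where $\omega_j>0$ is the demand of $j$ and $d$ is a metric in which distinct sites may be at distance zero. All data are rational. For $\X\subset S$ with $|\X|=p$, let $c_j(\X)=\min_{\ell\in\X}c_{j\ell}$, and let $c_{(1)}(\X)\le\dots\le c_{(n)}(\X)$ be these costs in sorted order. Given a nonzero $\lambda\in\mathbb Z_+^n$, DOMP asks for the minimum $\OPT$ of
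\[ f(\X)=\sum_{k=1}^n\lambda_k\,c_{(k)}(\X). \]
Logarithms are to base two unless indicated, and throughout
\[ \Lambda=\sum_{k=1}^n\lambda_k,\qquad L=\lceil\log(n\Lambda)\rceil+1 . \]
Thus $L=O(\log n)$ when the weights are polynomially bounded.

Let $\Gamma(m)=\lambda_{n-m+1}+\dots+\lambda_n$ be the weight given to the $m$ largest costs, with $\Gamma(0)=0$. Let $N_\X(t)$ be the number of clients with $c_j(\X)>t$. Writing each cost as the integral of an indicator gives
\begin{equation}\label{eq:layer}
 f(\X)=\int_0^\infty\Gamma\big(N_\X(t)\big)\,dt .
\end{equation}

\subsection{The cliff index of a weight vector}
Let $J\ge2$ be an integer. A \emph{$J$-cliff} is a pair of integers $0\le a<b\le n$ with $\Gamma(b)>J\,\Gamma(a)$. A \emph{chain} is a sequence of $J$-cliffs $(a_1,b_1),\dots,(a_\kappa,b_\kappa)$ with $b_{i-1}\le a_i$, where $b_0=0$. The \emph{cliff index} is
\begin{equation}\label{eq:K}
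 K_J(\lambda)=\max_{\text{chains}}\ \prod_{i=1}^\kappa\frac{b_i-b_{i-1}}{b_i-a_i}.
\end{equation}
It is at least one and nonincreasing in $J$. It can be computed in polynomial time by dynamic programming over the end of the last cliff. Since $\Gamma(b_1)\ge1$ and $\Gamma(b_i)>J\,\Gamma(b_{i-1})$, every chain satisfies
\begin{equation}\label{eq:length}
 \kappa\le1+\log_J\Lambda\le L-1 .
\end{equation}
The next result shows that the index is polynomial for the usual shapes, including increasing, decreasing, trimmed, anti-trimmed, hat-shaped and valley-shaped weights.

\begin{propo}\label{p:pieces}
If $\lambda$ can be cut into $r$ blocks of consecutive entries, each of them monotone, then $K_J(\lambda)\le2\Lambda^2n^{3r}$ for all $J\ge2$.
\end{propo}
\begin{proof}
Interpolate $\Gamma$ linearly. Then $[0,n]$ splits into $r$ pieces, on each of which $\Gamma$ is concave or convex. Take a chain and put $g_i=b_i-b_{i-1}$ and $w_i=b_i-a_i$. Each of the $r-1$ breakpoints is interior to at most two of the intervals $[a_{i-1},b_i]$. Hence, apart from at most $2r$ indices, each contributing at most $n$ to \eqref{eq:K}, we have $i\ge2$ and $[a_{i-1},b_i]$ lies in one piece.

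If that piece is concave, the slope of $\Gamma$ on $[b_{i-1},a_i]$ is at least $(\Gamma(b_i)-\Gamma(a_i))/w_i\ge\Gamma(a_i)/w_i>0$. Therefore $a_i-b_{i-1}\le w_i$, that is, $g_i/w_i\le2$. If it is convex, then
\[ \frac{\Gamma(b_i)}{g_i}\ge\frac{\Gamma(b_{i-1})-\Gamma(a_{i-1})}{w_{i-1}}\ge\frac{\Gamma(b_{i-1})}{2w_{i-1}},
\qquad\text{so}\qquad
\frac{g_i}{w_i}\le2\cdot\frac{\Gamma(b_i)}{\Gamma(b_{i-1})}\cdot\frac{w_{i-1}}{w_i}. \]
The factors $2$ multiply to at most $2^\kappa\le2\Lambda$, and the ratios of values of $\Gamma$ to at most $\Lambda$. The ratios of widths telescope to at most $n$ on each piece.
\end{proof}

\section{The gap of the conic relaxations of DOMP}\label{s:conic}
We first examine the bounds that come from the completely positive formulation. Its variables are $P_{jk}$ (client $j$ is in position $k$), $X_{j\ell}$ (client $j$ is served by $\ell$), $\y_\ell$ (site $\ell$ is open) and $W_k$ (the cost in position $k$). One minimizes $\sum_k\lambda_kW_k$ subject to
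\begin{gather}
 \sum_jP_{jk}=\sum_kP_{jk}=\sum_\ell X_{j\ell}=1,\quad \sum_\ell\y_\ell=p,\quad
 P_{jk}^2=P_{jk},\quad X_{j\ell}^2=X_{j\ell},\quad \y_\ell^2=\y_\ell,\label{eq:f1}\\
 W_k=\sum_{j,\ell}c_{j\ell}P_{jk}X_{j\ell},\qquad \sum_kW_k=\sum_{j,\ell}c_{j\ell}X_{j\ell},\qquad W_k\le W_{k+1},\label{eq:f2}\\
 X_{j\ell}\le\y_\ell,\qquad \sum_jX_{j\ell}\le(n-p+1)\y_\ell,\label{eq:f3}\\
 W_k\ge\sum_\ell c_{j\ell}X_{j\ell}-(1-P_{jk})\sum_\ell c_{j\ell}.\label{eq:f4}
\end{gather}
This list contains all the constraints lifted by \citet{Puerto2018}. Turn the inequalities into equations with slack variables, and let $\phi\ge0$ be the vector of all variables.

The \emph{moment relaxation of degree $t\ge2$} minimizes $E(\sum_k\lambda_kW_k)$ over the linear functionals $E$ on polynomials in $\phi$ of degree at most $t$ that satisfy
\[ E(1)=1,\qquad E(hg)=0,\qquad E(mg^2)\ge0 \]
for every equation $h=0$, monomial $m$ and polynomial $g$ within the degree bound. It strengthens the relaxation of \citet{Lasserre2001} of the same degree. For any such $E$, the matrix $E\big(\binom1\phi\binom1\phi^T\big)$ is positive semidefinite and nonnegative, and it satisfies the linear constraints of the completely positive formulation. It is therefore feasible for the doubly nonnegative relaxation.

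We use the following theorem of \citet{Grigoriev2001}. For odd $q$, take a variable $x_{uv}=x_{vu}$ for each pair of distinct $u,v\in\{1,\dots,q\}$, and the perfect matching equations
\begin{equation}\label{eq:match}
 x_{uv}^2-x_{uv}=0,\qquad x_{uv}x_{uv'}=0\quad(v\ne v'),\qquad \sum_{v\ne u}x_{uv}-1=0 .
\end{equation}
For some $c'>0$ and all large odd $q$, there is a linear functional $E'$ on polynomials of degree at most $c'q$ that has $E'(1)=1$, is nonnegative on squares, and vanishes on the multiples of the left-hand sides in \eqref{eq:match}. Unbounded gaps for other easy problems are known; see \citet{KLM2015}.

\begin{thm}\label{t:conic}
There is $c>0$ with the following property. For every large odd $q$ and every integer $\Delta\ge1$, there is an instance with $n=6q$, unit demands and two nonzero weights such that $\OPT\ge\Delta$, whereas the doubly nonnegative relaxation and all moment relaxations of degree at most $cn$ have value at most $1$.
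\end{thm}
\begin{proof}
For each $u\in\{1,\dots,q\}$, create a location $A_u$ with two sites and a location $B_u$ with four sites. Distances are $0$ within a location, $1$ between different $B$-locations, and $\Delta$ otherwise. Let $p=q$, $\lambda_{3q}=\Delta$ and $\lambda_{5q}=1$.

Suppose a solution has facilities in exactly $a$ of the $A$-locations. If $a\le(q-1)/2$, then $2(q-a)\ge q+1$ clients have cost $\Delta$, so $c_{(5q)}=\Delta$. Otherwise at least $2(q-a)+4a\ge3q+1$ clients have cost at least $1$, so $c_{(3q)}\ge1$. Hence $\OPT\ge\Delta$.

Let $\theta_k$ be $0$ for $k\le3q$, $1$ for $3q<k\le5q$, and $\Delta$ for $k>5q$. Let $u$ \emph{own} the six sites of $A_u\cup B_u$ and six positions, namely three, two and one from these three ranges. For $u<v$ define a partial solution as follows. Open a site of $A_u$ to serve $A_u\cup A_v$, and a site of $B_u$ to serve $B_u\cup B_v$. Six of these clients have cost $0$, four have cost $1$ and two have cost $\Delta$. Place them in the twelve positions owned by $u$ and $v$ so that position $k$ receives cost $\theta_k$. Let $(P^{uv},X^{uv},\y^{uv})$ be the incidence vector of this partial solution. Substitute
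\[ (P,X,\y)=\sum_{u<v}x_{uv}\,(P^{uv},X^{uv},\y^{uv}),\qquad W_k=\theta_k, \]
and let the slacks be given by their equations. We write $\equiv$ for congruence modulo \eqref{eq:match}.

A variable $P_{jk}$, $X_{j\ell}$ or $\y_\ell$ with an index owned by $u$ becomes a sum of distinct variables $x_{uv}$ with that $u$. Together with $\sum_{u<v}x_{uv}\equiv q/2$, this gives \eqref{eq:f1} and the second equation of \eqref{eq:f2} modulo \eqref{eq:match}. It also gives $P_{jk}X_{j\ell}\equiv\sum_{u<v}x_{uv}P^{uv}_{jk}X^{uv}_{j\ell}$. So, if $u$ owns position $k$,
\[ \sum_{j,\ell}c_{j\ell}P_{jk}X_{j\ell}\equiv\theta_k\sum_{v\ne u}x_{uv}\equiv W_k . \]
The slacks in \eqref{eq:f2} are nonnegative constants. A slack in \eqref{eq:f3} or \eqref{eq:f4} is congruent to $\sum_v\beta_vx_{uv}$, where $u$ owns $\ell$ or $j$ respectively, and $\beta_v$ is the value of the slack at the partial solution of $\{u,v\}$ with $W_k=\theta_k$. In \eqref{eq:f3}, $\beta_v\ge0$ because only open sites serve clients, and they serve at most $8\le n-p+1$. In \eqref{eq:f4}, $\beta_v=0$ if $j$ is in position $k$, and $\beta_v\ge\theta_k$ otherwise.

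Thus every monomial in $\phi$ is congruent to a nonnegative combination of monomials in $x$, each of which is congruent to its own square. For polynomials of degree at most $t$, these congruences involve degrees at most $2t$. Composing $E'$ with the substitution therefore gives a feasible functional whenever $2t\le c'q$. Its value is $\Delta\theta_{3q}+\theta_{5q}=1$.
\end{proof}

With $\Delta$ any fixed power of $n$, these weights have polynomial cliff index by Proposition~\ref{p:pieces}. The next section approximates them within a polylogarithmic factor in polynomial time.

\section{A hierarchical reformulation of DOMP}\label{s:alg}
We proceed in two steps. First we replace the metric by a laminar family, that is, a family in which any two sets are nested or disjoint. Then we solve the laminar problem by a dynamic program whose size is governed by $K_J(\lambda)$.

The \emph{interior} of a set $C$ of vertices in a graph consists of the vertices of $C$ all of whose neighbours lie in $C$. Diameters are measured in the whole graph.

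\begin{lemma}\label{l:fat}
Let $G$ be a graph with nonnegative integer vertex weights $\mu_1,\dots,\mu_\kappa$, each of total at most $n$, and let $h=\kappa(\lfloor\log n\rfloor+1)+1$. In polynomial time one can partition the vertices into cells of diameter at most $4h^2$ such that, for every cell $C$ and every $i$, the interior of $C$ has $\mu_i$-weight at least $\mu_i(C)/3$.
\end{lemma}
\begin{proof}
Along an increasing sequence of sets $B_0\subseteq\dots\subseteq B_h$, each weight can more than double at most $\lfloor\log n\rfloor+1$ times. So there is a \emph{slow} index $k<h$, meaning that $\mu_i(B_{k+1})\le2\mu_i(B_k)$ for all $i$.

While some vertex $x$ has not been removed, let $B_k$ be the set of remaining vertices within distance $2hk$ of $x$, and take a slow index $k$. Record the \emph{seed} $T=B_k$ and the set $T^+=B_{k+1}$, and remove $T^+$. The sets $T^+$ partition the vertices, and distinct seeds are at distance greater than $2h$.

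For each seed $T$, consider its neighbourhoods of radii $0,\dots,h$ in the whole graph, and take a slow index $k$. Let $I$ and $I^+$ be the neighbourhoods of radii $k$ and $k+1$. The sets $I^+$ of distinct seeds are disjoint. The cell of $T$ consists of $I^+$ and of the vertices of $T^+$ that lie in none of the sets $I^+$. These cells form a partition, and each lies within distance $2h^2$ of its vertex $x$. The interior of the cell contains $I$, and the weight of the cell is at most
\[ \mu_i(I^+)+\mu_i(T^+\setminus T)\le2\mu_i(I)+\mu_i(T)\le3\mu_i(I).\qedhere \]
\end{proof}

We also use the following fact \citep{Bartal1996}. Given a graph with at most $n$ vertices and $\delta\in(0,1)$, one can sample in polynomial time a partition of its vertices into groups of diameter $O(\delta^{-1}\log n)$ such that each edge has its ends in different groups with probability at most $\delta$.

A partition may separate a client from a nearby facility. The idea of the next proof is that a cell containing such clients also contains a comparable number of clients that had no nearby facility at all. Merging cells at random gains enough of the latter to pay for the clients that are lost.

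\begin{propo}\label{p:tree}
Given thresholds $\tau_1>\dots>\tau_\kappa>0$, one can sample in polynomial time a laminar family of sets $Q_{ij}\subseteq S$, with $j\in Q_{\kappa j}\subseteq\dots\subseteq Q_{1j}$ for each $j\in S$, such that the numbers
\[ U_i(\X)=|\{j\in S: Q_{ij}\cap\X=\emptyset\}| \]
have the following properties, where $\alpha=O(\kappa^6\log^8n)$.
\begin{enumerate}
\item[(a)] $N_\X(\alpha\tau_i)\le U_i(\X)$ for all $\X$ and all $i$.
\item[(b)] For each fixed $\X$, with probability at least $1/2$, $U_i(\X)\le N_\X(\tau_i)$ for all $i$.
\end{enumerate}
\end{propo}
\begin{proof}
Let $\delta^{-1}=6\kappa(1+\lceil\log n\rceil)$, and let $D_0=O(\delta^{-1}\log n)$ be an integer bounding the diameter of the random groups. With $h$ as in Lemma~\ref{l:fat}, put
\[ D=(D_0+1)(4h^2+1),\qquad R=2D+1,\qquad\alpha=R^2 . \]
Let $s(i,j)$ be the least integer $s$ with $R^s\ge\tau_i/\omega_j$. Starting from singletons, we coarsen a partition of $S$ once for each value $s$ taken by the $s(i,j)$, in increasing order.

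Before step $s$ the parts have diameter at most $R^s$. Let $G$ be the graph on the parts in which two parts are adjacent if they contain sites at distance at most $R^s$. Let the $\mu_i$-weight of a part be the number of its sites $j$ with $s(i,j)=s$. Partition $G$ into cells by Lemma~\ref{l:fat}. Contract the cells, sample the random groups in the contracted graph, and merge the parts in each group. Two merged parts are at distance at most $D$ in $G$, so the new parts have diameter at most $(2D+1)R^s=R^{s+1}$. Let $Q_{ij}$ be the part containing $j$ after step $s(i,j)$. This family is laminar, and it is nested as stated because $s(i,j)$ is nonincreasing in $i$.

If $Q_{ij}$ meets $\X$, then $c_j(\X)\le\omega_jR^{s(i,j)+1}\le\alpha\tau_i$. This proves (a).

To prove (b), fix $\X$ and $i$. At step $s$, call a cell \emph{exposed} if it contains no site of $\X$ but is adjacent to a cell that does. Let $m_s$ be the $\mu_i$-weight of the cells containing a site of $\X$. Let $y_s$ be that of the exposed cells, and $z_s$ that of the exposed cells whose group contains no site of $\X$.

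Consider the clients $j$ with $s(i,j)=s$. If $c_j(\X)\le\tau_i$, then the vertex of $G$ containing $j$ equals or is adjacent to one containing a site of $\X$. So it lies in a cell counted by $m_s$, or it lies in an exposed cell and outside its interior. By Lemma~\ref{l:fat} there are at most $m_s+2y_s/3$ such clients. On the other hand, $Q_{ij}$ meets $\X$ for at least $m_s+y_s-z_s$ clients. Summing over $s$, we obtain $U_i(\X)\le N_\X(\tau_i)$ provided that
\begin{equation}\label{eq:gain}
 \sum_sz_s\le\frac13\sum_sy_s .
\end{equation}

Let $Y_s=\sum_{s'\le s}y_{s'}\le n$. Both $y_s$ and $Y_s$ are determined before the groups of step $s$ are sampled, and the conditional expectation of $z_s$ is at most $\delta y_s$. Summing over the steps with $y_s>0$, and using that the $y_s$ are integers,
\[ \mathbb E\sum_s\frac{z_s}{Y_s}\le\delta\,\mathbb E\sum_s\frac{y_s}{Y_s}\le\delta\sum_{m=1}^n\frac1m\le\frac1{6\kappa}. \]
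If \eqref{eq:gain} fails, then $\sum_sz_s/Y_s>1/3$. By Markov's inequality this has probability at most $1/(2\kappa)$. A union bound over $i$ gives (b).
\end{proof}

The cliffs met by an optimal solution may overlap. The next lemma shows that the index controls them nevertheless.

\begin{lemma}\label{l:count}
Let $0=a_0\le a_1\le\dots\le a_k\le n$ be integers. Suppose that for each $i\ge1$ there is an integer $b\le n$ with $\Gamma(b)>J\,\Gamma(a_i)$, and let $b_i$ be the least one. Then
\[ \prod_{i=1}^k\frac{b_i-a_{i-1}}{b_i-a_i}\le4^kK_J(\lambda)^3 . \]
\end{lemma}
\begin{proof}
The $b_i$ are nondecreasing, and $b_i>a_i$. Split the indices into consecutive runs: if run $q$ starts at $i$, put $x_q=b_i$ and let the run consist of all $l\ge i$ with $a_l<x_q$. Set $x_q=0$ for $q\le0$, and $x_q=n$ after the last run. Every $l$ in run $q$ satisfies
\begin{equation}\label{eq:run}
 x_{q-1}\le a_l<x_q\le b_l\le x_{q+1}.
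\end{equation}
Let $(a^q,b^q)$ be a narrowest of the cliffs $(a_l,b_l)$ in run $q$, let $w=b^q-a^q$, and set $b^q=0$ for $q\le0$. Within the run, $b_l-a_l\ge(w+x_q-a_l)/2$, so
\[ \frac{b_l-a_{l-1}}{b_l-a_l}=1+\frac{a_l-a_{l-1}}{b_l-a_l}\le2\,\frac{w+x_q-a_{l-1}}{w+x_q-a_l}. \]
If the run has $m$ indices, these bounds telescope to at most $2^m(w+x_q-x_{q-2})/w$. By \eqref{eq:run}, $b^{q-3}\le x_{q-2}\le a^q$ and $x_q\le b^q$. Hence both $w$ and $x_q-x_{q-2}$ are at most $b^q-b^{q-3}$, and the run contributes at most
\[ 2^{m+1}\,\frac{b^q-b^{q-3}}{b^q-a^q}. \]
For each residue of $q$ modulo $3$ the cliffs $(a^q,b^q)$ form a chain, so the result follows from \eqref{eq:K}.
\end{proof}

\begin{propo}\label{p:dp}
Given a laminar family nested as in Proposition~\ref{p:tree}, one can compute, in time polynomial in $n$, $\log\Lambda$, $\log J$, $K_J(\lambda)$ and $(2\kappa\log n)^\kappa$, a list of sets of $p$ sites with the following property. For every set $\X^*$ of $p$ sites, some $\X$ in the list satisfies
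\[ \Gamma(U_i(\X))\le J\,\Gamma(U_i(\X^*)),\qquad i=1,\dots,\kappa . \]
\end{propo}
\begin{proof}
We enumerate all \emph{guesses}. A guess consists of an integer $0\le k\le\kappa$ and of powers of two $u_1,\dots,u_k,g_1,\dots,g_k$ in $[1,2n]$ such that, with $u_0=0$,
\begin{equation}\label{eq:guess}
 \max\{u_{i-1},u_i\}\le g_i\quad(i\le k),\qquad\prod_{i=1}^k\frac{g_i}{u_i}\le16^\kappa K_J(\lambda)^3 .
\end{equation}
There are $(2\kappa\log n)^{O(\kappa)}$ guesses. We describe the computation for one of them.

Renumber the sites so that every set of the laminar family is an interval. For $0\le x<x'\le n+1$, give the arc $(x,x')$ the vector in $\mathbb Z^k$ whose $i$-th entry counts the clients $j$ with $Q_{ij}$ strictly between $x$ and $x'$. The vector of a path is the sum of the vectors of its arcs. Sets $\X$ of $p$ sites correspond to paths from $0$ to $n+1$ with $p+1$ arcs, and the vector of such a path is $(U_i(\X))_{i\le k}$. By nestedness, the vector $v$ of any path satisfies $0=v_0\le v_1\le\dots\le v_k\le n$. Define its \emph{size} by
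\[ |v|=\sum_{i=1}^k\frac{v_i-v_{i-1}}{g_i}. \]
The size is additive, and it lies in $[1/(2n),n]$ unless $v=0$.

Let $\varepsilon^{-1}=2\kappa\lceil\log n\rceil$. The \emph{type} of $v\ne0$ consists of the integral power of two $z$ with $z\le|v|<2z$, together with the integers $\lfloor v_i/(\varepsilon zu_i)\rfloor$, $i\le k$. The zero vector has its own type. Given $z$ and the first $i-1$ of these integers, $v_i$ lies in an interval of length $\varepsilon zu_{i-1}+2zg_i\le3zg_i$. So the $i$-th integer has at most $5g_i/(\varepsilon u_i)$ possible values. By \eqref{eq:guess}, the number of types is $O(\log n)\,(80/\varepsilon)^\kappa K_J(\lambda)^3$.

For each pair of endpoints and each $m\le p+1$, we store a list of paths with $m$ arcs. For $m=1$ it is the arc itself. For $m>1$, form all concatenations of a stored path with $\lfloor m/2\rfloor$ arcs and a stored path with $\lceil m/2\rceil$ arcs that have the required endpoints. For each type keep one of least size. We output the stored paths from $0$ to $n+1$ with $p+1$ arcs. The running time is as claimed.

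For every path with $m$ arcs and vector $v$, the corresponding list contains a path whose vector $v'$ satisfies
\begin{equation}\label{eq:dp}
 |v'|\le|v|,\qquad v'_i\le v_i+\varepsilon\lceil\log m\rceil\,|v|\,u_i\quad(i\le k).
\end{equation}
This is clear for $m=1$. For $m>1$, replace the two halves of the path by induction. By additivity, their concatenation has a vector $v''$ that satisfies \eqref{eq:dp} with $\lceil\log m\rceil-1$ in place of $\lceil\log m\rceil$. The stored vector of the same type has size at most $|v''|$, and its $i$-th entry exceeds $v''_i$ by at most $\varepsilon|v''|u_i$. This proves \eqref{eq:dp}.

Now fix $\X^*$, and put $a_i=U_i(\X^*)$ and $a_0=0$. Let $k$ be the number of indices $i\ge1$ with $\Gamma(n)>J\,\Gamma(a_i)$. They are the first $k$ indices, and for the others there is nothing to prove. Define $b_i$ for $i\le k$ as in Lemma~\ref{l:count}. Let $u_i$ be $b_i-a_i$ rounded down to a power of two, and let $g_i$ be $b_i-a_{i-1}$ rounded up to a power of two. By monotonicity of the $a_i$ and $b_i$, and by Lemma~\ref{l:count}, this guess satisfies \eqref{eq:guess}. The vector $(a_i)_{i\le k}$ has size at most $\kappa$. So \eqref{eq:dp} gives a set $\X$ in the list with $U_i(\X)\le a_i+u_i/2<b_i$ for $i\le k$. The minimality of $b_i$ completes the proof.
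\end{proof}

We can now prove the first half of the main result.

\begin{thm}\label{t:upper}
There is a randomized algorithm that, given an instance of DOMP and an integer $J\ge2$, runs in time polynomial in the input size, $\Lambda$ and $K_J(\lambda)$, and returns a set $\X$ of $p$ sites such that, with probability at least $2/3$,
\[ f(\X)\le J\,L^{O(1)}\,\OPT . \]
\end{thm}
\begin{proof}
Let $\X^*$ be optimal, and write $N^*=N_{\X^*}$. Let $m$ be the least integer with $\Gamma(m)>0$, and let $T$ be the $m$-th largest cost of $\X^*$. Then $\Gamma(N^*(T))=0$, and $\OPT\ge T$ by \eqref{eq:layer}.

If $T=0$, a solution that maximizes the number of zero costs has value zero. Such a solution is found by opening facilities in the largest classes of coinciding sites, and we always include it as a candidate. Otherwise $T$ is one of the positive entries $c_{j\ell}$, and we try them all.

Put $\tau_i=TL^{1-i}$ and $\kappa=1+\lceil\log_L\Lambda\rceil\le L$. Apply Propositions~\ref{p:tree} and~\ref{p:dp}, and return the candidate of least true cost. Since $(2\kappa\log n)^\kappa\le L^{3\kappa}\le(L^2\Lambda)^3$, the running time is as claimed.

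For the correct $T$, with probability at least $1/2$ some candidate $\X$ satisfies
\[ \Gamma(N_\X(\alpha\tau_i))\le\Gamma(U_i(\X))\le J\,\Gamma(U_i(\X^*))\le J\,\Gamma(N^*(\tau_i)),\qquad i=1,\dots,\kappa . \]
The right-hand side vanishes for $i=1$. Moreover $\tau_\kappa\Lambda\le T$ and $\tau_{i-1}-\tau_i=L(\tau_i-\tau_{i+1})$. Hence, by \eqref{eq:layer},
\begin{align*}
 f(\X)&\le\alpha\tau_\kappa\Lambda+\alpha J\sum_{i=2}^\kappa(\tau_{i-1}-\tau_i)\,\Gamma(N^*(\tau_i))\\
 &\le\alpha T+\alpha JL\sum_{i=2}^\kappa\int_{\tau_{i+1}}^{\tau_i}\Gamma(N^*(t))\,dt\ \le\ \alpha(1+JL)\,\OPT .
\end{align*}
Here $\alpha=O(L^{14})$. Two independent runs give success probability at least $3/4$.
\end{proof}

Together with Proposition~\ref{p:pieces}, this gives the following.

\begin{coro}\label{c:pieces}
For polynomially bounded weights with a bounded number of monotone pieces, DOMP with arbitrary demands has a randomized polynomial-time $(\log n)^{O(1)}$-approximation.
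\end{coro}

\section{A matching lower bound for every weight vector}\label{s:lower}
We now show that an instance with weights $\lambda$ can encode a formula with $\Omega(\log K_J(\lambda))$ variables. The first step makes each cliff test one linear inequality. For an affine form $F$, let $\|F\|$ be the sum of the absolute values of its coefficients, including the constant term.

\begin{lemma}\label{l:realize}
Let $(a_i,b_i)$, $i=1,\dots,\kappa$, be a chain of $J$-cliffs, and let $F_1,\dots,F_\kappa$ be integer affine forms in $y\in\{0,1\}^M$. Put $a_0=0$, $a_{\kappa+1}=n$ and $F_0=F_{\kappa+1}=0$. For $0\le i\le\kappa$ put $\gamma_i=a_{i+1}-a_i$ and $D_i=\|F_{i+1}-F_i\|$. Suppose that, for some $\rho\in\{0,\dots,\kappa\}$,
\begin{equation}\label{eq:room}
 4MD_i\le\gamma_i\quad(i\ne\rho),\qquad 4M\Big(1+\sum_{i\ne\rho}D_i\Big)\le\gamma_\rho .
\end{equation}
Then one can construct in polynomial time an ultrametric instance with weights $\lambda$ such that:
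\begin{enumerate}
\item[(a)] if some $y$ has $F_i(y)\le0$ for all $i$, then $\OPT\le L/J$;
\item[(b)] if every $y$ has $F_i(y)\ge b_i-a_i+5M$ for some $i\in\{1,\dots,\kappa\}$, then $\OPT\ge1$.
\end{enumerate}
If $\rho=0$, all demands are equal.
\end{lemma}
\begin{proof}
Define cost levels by $\theta_\kappa=1/(J\Lambda)$ and $\theta_{i-1}=\theta_i+1/\Gamma(b_i)$. Let $p=M+1$. The sites are distributed among $2M+1$ \emph{bundles}, and each site $j$ has a low cost $l_j\ge0$ and a positive high cost $h_j\ge l_j$. Its demand is $\omega_j=h_j$. Distinct sites $j,j'$ of one bundle are at distance $\max\{l_j/h_j,\,l_{j'}/h_{j'}\}$, and sites of different bundles are at distance $1$. This is an ultrametric.

Each bundle has one \emph{hub}, with low cost $0$ and high cost $\theta_\rho$. A site that is not itself open pays at least its low cost. It pays its high cost if its bundle has no facility. Every site pays at most its low cost if its hub is open.

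The other sites are of two kinds. A \emph{switching} site of class $i\ne\rho$ has low cost $\min\{\theta_i,\theta_\rho\}$. A \emph{fixed} site of class $i$ has low cost $\theta_i$ and lies in bundle $2M+1$. Both have high cost $\max\{\theta_i,\theta_\rho\}$, so all demands equal $\theta_0$ when $\rho=0$. For each $i\ne\rho$ write $F_{i+1}-F_i=\varphi_0+\sum_{s=1}^M\varphi_sy_s$, put $\varphi_s=0$ for $s>M$, and create the following numbers of sites of class $i$:
\[
\begin{array}{c|c|c}
 &\text{switching sites in bundle }s&\text{fixed sites}\\\hline
 i<\rho&D_i+\varphi_s&\gamma_i+\varphi_0-MD_i\\
 i>\rho&D_i-\varphi_s&\gamma_i+\sum_{s=0}^M\varphi_s-(M+1)D_i
\end{array}
\]
By \eqref{eq:room}, the number of fixed sites of class $i$ is between $0$ and $\gamma_i$. The hubs and switching sites number at most $2M+1+(2M+2)\sum_{i\ne\rho}D_i\le\gamma_\rho$. So at most $n$ sites have been created. Complete them to $n$ with fixed sites of class $\rho$.

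Let $Z$ be a set of $M$ bundles, and for $s\le M$ let $y_s=1$ exactly when $s\in Z$. Assign each site a \emph{nominal} cost: $\theta_\rho$ for a hub, the high cost for a switching site in a bundle of $Z$, and the low cost otherwise. By the table, exactly $\gamma_i+F_{i+1}(y)-F_i(y)$ sites have nominal cost $\theta_i$ for each $i\ne\rho$. These expressions add up to $n$ over all $i$, so the same holds for $i=\rho$. Therefore, for $1\le i\le\kappa$,
\begin{equation}\label{eq:nominal}
 \text{exactly $a_i+F_i(y)$ sites have nominal cost at least $\theta_{i-1}$.}
\end{equation}

In case (a), choose $Z\subseteq\{1,\dots,2M\}$ inducing the given $y$, and open the hubs of the other $M+1$ bundles. No site pays more than its nominal cost. By \eqref{eq:layer}, \eqref{eq:nominal} and \eqref{eq:length},
\[ \OPT\le\theta_\kappa\Lambda+\sum_{i=1}^\kappa\frac{\Gamma(a_i)}{\Gamma(b_i)}\le\frac{\kappa+1}{J}\le\frac LJ . \]

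In case (b), take any solution $\X$, and let $Z$ consist of $M$ bundles without a facility. Apart from the hubs and the sites of $\X$, which number at most $3M+2\le5M$, every site pays at least its nominal cost. By \eqref{eq:nominal}, some $i$ has $N_\X(t)\ge b_i$ for all $t<\theta_{i-1}$. Hence $f(\X)\ge\theta_{i-1}\Gamma(b_i)\ge1$.
\end{proof}

An instance of \textsc{One-in-Three} of size $M$ is a system of at most $M$ equations $y_a+y_b+y_c=1$ in $M$ binary variables. Condition \eqref{eq:room} only allows $F_{i+1}$ to differ from $F_i$ by an amount that fits between the two cliffs. We therefore write the forms in a large base, and change a digit only where there is room for it.

\begin{propo}\label{p:reduce}
There is a constant $c_0$ with the following property. Let $J\ge L$ and $\log K_J(\lambda)\ge c_0L$, and put $M=\lfloor\frac1{40}\log K_J(\lambda)\rfloor$. Every instance of \textsc{One-in-Three} of size $M$ can be transformed, in time polynomial in $n$ and $L$, into an ultrametric instance of DOMP with weights $\lambda$ that has $\OPT\le L/J$ if the system is solvable, and $\OPT\ge1$ otherwise. If the last $\lceil n/L\rceil$ entries of $\lambda$ vanish, the demands can be taken equal.
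\end{propo}
\begin{proof}
Take a chain attaining $K=K_J(\lambda)$, and put $g_i=b_i-b_{i-1}$ and $w_i=b_i-a_i$. For large $c_0$ we have $M\ge\max\{256,L\}$. Also $K>n$, so $\kappa\ge2$ and $J\le\Lambda$. Since $K\le n^\kappa$, we have $M\le L^2$. Then \eqref{eq:length} and $J\ge L$ give $\kappa\log M\le2(\log L+\log\Lambda)\le4L$.

Divide the equations into at most $2M/\log M$ batches of at most $\lfloor\log M\rfloor$ each. Within a batch, add up the forms $y_a+y_b+y_c-1$ with multipliers $1,4,4^2,\dots$. The resulting form $H$ has $\|H\|\le2M^2$. Each summand before multiplication takes values in $\{-1,0,1,2\}$, so $H(y)=0$ exactly when $y$ satisfies the whole batch.

Let $B=M^5$. For each integer $e\ge1$ put
\[ A_e=\{i:\ w_i\le B^{e-1}\ \text{and}\ B^{e+1}\le g_i\}. \]
The index $i$ lies in at least $\log_B(g_i/w_i)-3$ of these sets, and at most $\log_Bn$ of them are nonempty. In each nonempty $A_e$, set the largest element aside and form at least $|A_e|/2-1$ disjoint pairs from the others. For $c_0\ge124$, the total number of pairs is at least
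\[ \frac{\log K-15\kappa\log M-2\log n}{10\log M}\ge\frac{\log K-62L}{10\log M}\ge\frac{2M}{\log M}. \]
Give each batch its own pair, and label one member of the pair with $H$ and the other with $-H$. Label all other members of each $A_e$ with $0$. For $0\le i\le\kappa$, let $H_{e,i}$ be the label in $A_e$ of the largest member not exceeding $i$, or $0$ if there is none. Define
\[ F_i=\sum_{e\ge1}B^eH_{e,i}. \]

We check \eqref{eq:room}. We have $F_0=F_\kappa=0$, so $D_\kappa=0$. For $1\le i\le\kappa$, only the exponents $e$ with $i\in A_e$ contribute to $F_i-F_{i-1}$. If there is such an exponent, then $\gamma_{i-1}\ge g_i-w_i\ge g_i/2$, and
\[ D_{i-1}\le4M^2\sum_{e:\,i\in A_e}B^e\le\frac{8M^2g_i}{B}\le\frac{16\gamma_{i-1}}{M^3}. \]
Hence $4MD_i\le64\gamma_i/M^2\le\gamma_i$ for all $i$. By \eqref{eq:length} there is $\rho$ with $\gamma_\rho\ge n/L$. Some $A_e$ is nonempty, so $n\ge B^2$, and therefore
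\[ 4M\Big(1+\sum_iD_i\Big)\le4M+\frac{64n}{M^2}\le\frac nL\le\gamma_\rho . \]
If the last $\lceil n/L\rceil$ weights vanish, then $a_1\ge n/L$, since otherwise raising $a_1$ to $\lceil n/L\rceil$ would increase the product in \eqref{eq:K}. In that case we take $\rho=0$.

If $y$ solves the system, then all $F_i(y)$ vanish. Otherwise let $e$ be the largest exponent for which a label in $A_e$ is nonzero at $y$. Nonzero labels come in opposite pairs, so some $i\in A_e$ has $H_{e,i}(y)\ge1$. Then
\[ F_i(y)\ge B^e-2M^2\sum_{1\le e'<e}B^{e'}\ge B^{e-1}(B-4M^2)\ge w_i+5M . \]
Lemma~\ref{l:realize} now gives the required instance.
\end{proof}

We use the Exponential Time Hypothesis in the following nonuniform form.
\begin{quote}
(H) There is $\eta_0>0$ such that, for all large $N$, no Boolean circuit of size $2^{\eta_0N}$ decides the satisfiability of 3-CNF formulas in $N$ variables.
\end{quote}
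Nonuniformity lets us treat arbitrary families of weights, however sparse or hard to compute. By the sparsification lemma \citep{IPZ2001} and the linear-size reduction to \textsc{One-in-Three} \citep{Schaefer1978}, (H) implies that \textsc{One-in-Three} of size $M$ needs circuits of size $2^{\Omega(M)}$ for all large $M$.

An algorithm \emph{bounds DOMP within a factor $r$} if, with probability at least $2/3$, it returns a number $z$ with $z\le\OPT\le rz$. Solving any relaxation with gap at most $r$ does this. So does an $r$-approximation algorithm, after its value is divided by $r$.

\begin{thm}\label{t:lower}
Assume (H). There are absolute constants $\eta,c>0$ such that the following holds for every $\lambda$ and every $J\ge2L$. An algorithm that bounds DOMP within a factor $J/(2L)$ on all ultrametric instances with weights $\lambda$ takes time
\[ \Omega\big(K_J(\lambda)^{\eta}/(n\Lambda)^{c}\big) \]
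on one such instance of encoding length $(nL)^{O(1)}$. The constant in $\Omega$ depends only on the algorithm. If the last $\lceil n/L\rceil$ entries of $\lambda$ vanish, the same holds for unit demands.
\end{thm}
\begin{proof}
Enlarge $c_0$ so that the circuit lower bound applies to every $M\ge\lfloor c_0/40\rfloor$. If $\log K_J(\lambda)<c_0L$, then $K_J(\lambda)\le(4n\Lambda)^{c_0}$ and there is nothing to prove. Otherwise apply Proposition~\ref{p:reduce}. Equal demands become unit demands after rescaling the distances.

With probability at least $2/3$, the algorithm returns $z\le L/J$ for a solvable system and $z\ge2L/J$ for an unsolvable one. Suppose it takes at most $T$ steps on these instances. Take the majority of $M^{O(1)}$ runs, and fix random bits that are correct for all systems of size $M$. With $\lambda$ and $J$ built in, this gives a circuit of size $(TnL)^{O(1)}$ for \textsc{One-in-Three} of size $M$. Hence $(TnL)^{O(1)}\ge2^{\Omega(M)}=K_J(\lambda)^{\Omega(1)}$.
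\end{proof}

Theorems~\ref{t:upper} and~\ref{t:lower} combine into the classification announced in the introduction.

\begin{thm}\label{t:main}
Assume (H). Let $\mathcal F$ be any family of weight vectors with $\Lambda\le n^{O(1)}$, and let $J(n)\ge2$ be an integer computable in time polynomial in $n$. For DOMP with weights in $\mathcal F$, the following are equivalent.
\begin{enumerate}
\item[(i)] Some randomized polynomial-time algorithm has approximation ratio $J(n)L^{O(1)}$.
\item[(ii)] Some randomized polynomial-time algorithm bounds the problem within a factor $J(n)L^{O(1)}$.
\item[(iii)] There is an integer $c$ such that $K_{J(n)L^c}(\lambda)\le n^c$ for all $\lambda\in\mathcal F$.
\end{enumerate}
\end{thm}
\begin{proof}
Theorem~\ref{t:upper} shows that (iii) implies (i), and (i) implies (ii). If (ii) holds with factor $J(n)L^k$, apply Theorem~\ref{t:lower} with parameter $J(n)L^{k+2}$. The corresponding index is at most $n^{O(1)}$. As the index is nonincreasing in its parameter, (iii) follows.
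\end{proof}

Every ratio $J=n^{o(1)}$ occurs as the threshold of a family of $0/1$ weights. Let $R=\lfloor\sqrt n/2\rfloor$ and $\kappa=\lfloor\frac12\log_Jn\rfloor$. Starting from the largest cost, place blocks of $J,J^2,\dots,J^\kappa$ ones, each preceded by $R-1$ times as many zeros, and complete the vector with zeros. The blocks form a chain $(a_i,b_i)$ of $J$-cliffs, so $K_J\ge R^\kappa$, which is superpolynomial.

On the other hand, $\Gamma(m)\le m/R$ with equality at each $b_i$, and $b_{i+1}\le(J+1)b_i$. It follows that every $3J$-cliff $(a,b)$ with $a\ge b_1$ has $b>2a$, and so contributes at most $2$ to \eqref{eq:K}. Since $\Gamma(b_1)=J$, a chain of $3J$-cliffs has at most two members with $a<b_1$. Hence $K_{3J}\le2n^3$. Under (H), the best polynomial-time ratio for these weights is $J$, up to polylogarithmic factors. Moving the separating zeros to the other end of the vector gives a monotone vector with the same entries, to which Corollary~\ref{c:pieces} applies.

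\section{Concluding remarks}\label{s:remarks}
All weight vectors share one exact conic formulation, but they differ widely in the cost of a good bound. For polynomially bounded weights, the cliff index measures that cost up to a polynomial in the time and a polylogarithmic factor in the ratio. Under (H), no efficiently solvable relaxation, conic or otherwise, can do substantially better. By Theorem~\ref{t:conic}, the standard relaxations of the completely positive formulation do much worse.

Three questions remain. We have not tried to reduce the polylogarithmic factor, and we do not know whether the same index characterizes constant ratios. For unit demands the algorithm applies to every $\lambda$, but we state the matching lower bound only when the largest $\lceil n/L\rceil$ costs carry no weight; in general a smaller invariant may govern that case. Finally, randomness is used only in Proposition~\ref{p:tree}, and it would be of interest to remove it.

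\end{document}
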